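\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Almost global stabilization and maneuvers of infinitesimally angle rigid
planar formations with bearing and velocity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a memoryless controller that stabilizes any infinitesimally angle rigid planar formation of double integrators with friction from almost every initial state. Each agent knows its own mass and friction, measures its own velocity and the bearings of its neighbors, and sends each neighbor one complex number computed from signed angles. The graph is undirected and need not contain a triangle. The local frames share only their handedness, and no distance or orientation is measured or estimated. Outside a linear subspace of initial states of codimension two, the agents converge exponentially to an explicitly given similar copy of the desired formation, and for almost all initial states they never collide. The design minimizes a convex weighted length under one conservation law and leads to a strictly output passive port-Hamiltonian system. An adaptive version gives almost global asymptotic convergence when masses and frictions are unknown. If two neighbors also measure their displacement and all agents know a constant reference velocity, then a prescribed scale, orientation, and velocity are reached from every initial state.
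\end{abstract}

\section{Introduction}

The shape of a multi-agent formation can be specified through displacements, distances, bearings, or angles; see \cite{oh} for a survey. Angles are attractive because a camera can measure them without a range sensor or a compass, and because they leave the position, heading, and size of the group free. The same features make global stabilization difficult. Angle errors are not convex in the positions, their gradients involve unknown distances, and they do not reveal whether the group is shrinking to a point.

Our starting point is the work of Li, Borja, van der Schaft, and Scherpen \cite{li}. They consider double integrators with friction in port-Hamiltonian (pH) form, which measure bearings and velocities and communicate with their neighbors. Their controller combines virtual springs and dampers on the angles with distance estimators. Their main result \cite[Theorems 1 and 2]{li} is asymptotic convergence when the graph is a triangulated Laman graph and the initial angles are close to the desired ones. Here we remove both restrictions, as well as the distance estimators.

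Local results on angle-based formations are also given in \cite{jing19,chen21} for single integrators and in \cite{chen22} for double integrators. The nonlocal results known to us are of three kinds. The first treats special graphs, such as one triangle of single integrators \cite{basiri}. The second uses relative positions, and hence distances. It includes the laws for triangulated formations in \cite{jingwang,chensun,chenlin,lephan} and the recent almost global law for single integrators on any connected graph in \cite{zhaowu}. The third adds an orientation variable to each agent and drives these variables to agreement, by control \cite{zhaozelazo,huang} or by estimation \cite{leeahn}. The closest work in terms of graphs and sensors is that of Huang and Jing \cite{huang}. They characterize signed angle rigidity and give a law with a global convergence guarantee for infinitesimally rigid targets, for kinematic agents that have an attitude input besides the position input. We are not aware of an earlier memoryless law, using neither distances nor orientation variables, that is almost global for all such targets, even for single integrators.

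The contributions of this paper are the following.
\begin{itemize}
\item[\textbf{(i)}] For every infinitesimally angle rigid planar target, we give a memoryless law under which almost all trajectories are collision-free and converge exponentially to a copy of the target of nonzero size (Theorem~\ref{thm:main}). No gain has to be large or small, and the limit is an explicit linear function of the initial state. Each agent uses its own mass and friction. For memoryless laws, neither the rigidity assumption nor an exceptional set of initial states can be avoided (Proposition~\ref{prop:sharp}).
\item[\textbf{(ii)}] The stabilizing law of \cite{li} does not use the masses or frictions. We recover this feature with an adaptive law, for which we prove almost global convergence but no rate (Theorem~\ref{thm:adaptive}). With the additional information used for maneuvers in \cite{li}, both laws achieve a prescribed scale, orientation, and constant velocity from every initial state (Theorem~\ref{thm:man}).
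\end{itemize}

Several ingredients are borrowed. Potentials that are linear in the edge lengths, so that their gradients contain only bearings, are used with a common frame in \cite{tron,zhaoliding}. Similar planar shapes are described by complex linear algebra in \cite{lin}. Multiplying a gradient by a Laplacian in order to preserve a linear constraint is the center-free method of resource allocation \cite{ho,xiao}. The adaptation follows Slotine and Li \cite{slotine}, and the volume argument for collisions follows Saari \cite{saari}. The new step is the choice of a conserved complex quantity that selects both the orientation and the size of the limit, although no agent knows its value. It turns the angle problem into a convex one and excludes collapse.

Section 2 states the problem. Section 3 contains the controller and the main theorem. Section 4 treats unknown parameters and Section 5 treats maneuvers. An example and conclusions follow in Sections 6 and 7.

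\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

We identify the plane with $\C$ and write $\iota$ for the imaginary unit. For complex vectors, $\ip{x}{y}:=\re(x^Hy)$ is the Euclidean inner product, and gradients refer to it. The vector of ones is $\one$, and $P^+$ is the pseudoinverse of a matrix $P$.

Let $\mathcal G$ be a connected undirected graph with $N\ge3$ nodes, $E$ edges, neighbor sets $\mathcal N_i$, and incidence matrix $B\in\R^{N\times E}$. For positions $q\in\C^N$, the displacement, length, and bearing of edge $k$ are
\[
z_k=(B^Tq)_k,\qquad r_k=|z_k|,\qquad s_k=z_k/r_k .
\]
For neighbors $i,j$ we also write $s_{ij}=(q_i-q_j)/|q_i-q_j|=-s_{ji}$. The signed angle at $i$ between $j,l\in\mathcal N_i$ is given by $e^{\iota\theta_{jil}}=\bar s_{ij}s_{il}$.

The target is a configuration $q^*$ of pairwise distinct points, and a star denotes evaluation at $q^*$. Define
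\[
\mathcal T:=\{\tau\one+\zeta q^*:\tau,\zeta\in\C\},\qquad
\mathcal F:=\{\tau\one+\zeta q^*:\tau,\zeta\in\C,\ \zeta\ne0\}.
\]
The set $\mathcal F$ of desired formations consists of the translated, rotated, and scaled copies of $q^*$. On $\mathcal F$, all signed and unsigned angles have their desired values.

\begin{assumption}\label{ass}
The framework $(\mathcal G,q^*)$ is infinitesimally angle rigid: every velocity $x\in\C^N$ at $q^*$ for which all signed angles have zero derivative belongs to $\mathcal T$.
\end{assumption}

Under the velocity $x$, edge $k$ turns at the rate $\im((B^Tx)_k/z_k^*)$. Since $\mathcal G$ is connected, the angles are stationary exactly when all these rates coincide. A common rate can be removed by subtracting an imaginary multiple of $q^*$ from $x$. Hence Assumption~\ref{ass} is equivalent to
\begin{equation}\label{rigid}
\im\big((B^Tx)_k/z_k^*\big)=0\ \text{ for all }k\quad\Longrightarrow\quad x\in\mathcal T .
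\end{equation}

A triangulated Laman graph is built from one edge by repeatedly joining a new node to both ends of an existing edge. The following known facts (see \cite{jing19,huang}) show that Assumption~\ref{ass} covers the targets of \cite{li} and many others.

\begin{lemma}\label{lem:laman}
Assumption~\ref{ass} holds if $\mathcal G$ is a triangulated Laman graph and none of its triangles is collinear in $q^*$. It holds for almost all $q^*$ if $\mathcal G$ has any spanning Laman subgraph.
\end{lemma}

\begin{proof}
Let $x$ satisfy the premise of \eqref{rigid}. In the first case, subtract an element of $\C\one+\R q^*$ so that $x$ vanishes at both ends of the initial edge. If node $i$ is joined to $j,l$ and $x_j=x_l=0$, then $x_i$ is a real multiple of both $q_i^*-q_j^*$ and $q_i^*-q_l^*$, so $x_i=0$. By induction $x=0$. In the second case, the premise says that the velocity $\iota x$ preserves all edge lengths to first order. By Laman's theorem \cite{laman}, for almost all $q^*$ every such velocity is that of a rigid motion, and therefore lies in $\mathcal T$.
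\end{proof}

\subsection{Problem Formulation}

As in \cite{li}, agent $i$ is a point mass with momentum $p_i$, Hamiltonian $|p_i|^2/(2m_i)$, and dynamics
\begin{equation}\label{model}
\dot q_i=v_i,\qquad \dot p_i=-D_iv_i+U_i,\qquad v_i=p_i/m_i .
\end{equation}
Here $m_i>0$, and the friction $D_i$ is a constant real $2\times2$ matrix acting on $\C\simeq\R^2$, which may be zero. We use $(q,v)$ as the state. Agent $i$ measures $v_i$ and the bearings $s_{ij}$, $j\in\mathcal N_i$, in its own frame, and it can communicate with its neighbors. The frames have the same handedness and are otherwise unrelated. The objective is that $v\to0$ and that $q$ converges to a point of $\mathcal F$. If only unsigned angles are prescribed, as in \cite{li}, any configuration that realizes them can serve as $q^*$.

A \emph{collision} is an equality $q_i=q_j$ with $i\ne j$, whether or not $i$ and $j$ are neighbors. We do not assume that collisions are absent, so solutions must be defined when a bearing is not. Call $(q,s)$ \emph{admissible} if $z_k=r_ks_k$ and $|s_k|\le1$ for all $k$. A \emph{solution} is a locally absolutely continuous trajectory that satisfies the closed-loop equations almost everywhere, for some measurable $s(t)$ with $(q(t),s(t))$ admissible. All closed loops below are polynomial in the state and affine in $s$. They therefore define upper semicontinuous differential inclusions with nonempty compact convex values. Thus solutions exist from every initial state and can be continued as long as they remain bounded \cite[\S7]{filippov}. We always take them to be maximal. Until the first collision, they are classical and unique.

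\section{Formation Stabilization}

\subsection{Controller of agent $i$}

Give each edge $k=\{i,j\}$ a weight $c_k=c_{ij}=c_{ji}>0$, let $C=\operatorname{diag}(c_k)$, and set
\begin{equation}\label{fb}
f:=BCs,\qquad b:=BCs^*,\qquad\text{that is,}\qquad
f_i=\sum_{j\in\mathcal N_i}c_{ij}s_{ij},\quad b_i=\sum_{j\in\mathcal N_i}c_{ij}s^*_{ij}.
\end{equation}
Each $b_i$ is a nonzero linear function of the weights, so almost all weights give $b_i\ne0$ for every $i$. We fix such weights throughout. From $B^T\one=0$ and $B^Tq^*=z^*$ we obtain
\begin{equation}\label{ident}
\one^Hf=0,\qquad b^H\one=0,\qquad b^Hq^*=\ell:=\sum_kc_kr_k^*>0 .
\end{equation}

The design rests on the inequality
\[
\sum_kc_kr_k\ \ge\ \Big|\sum_kc_k\bar s_k^*z_k\Big|=|b^Hq| .
\]
Equality means that all $z_k/z_k^*$ lie on one ray from the origin, which by \eqref{rigid} happens exactly for $q\in\mathcal T$. Hence, on an affine set where $b^Hq$ is a nonzero constant, the minimizers of the weighted length $\sum_kc_kr_k$ are exactly the desired formations in that set. This length is convex and its gradient is $f$. We therefore descend it with accelerations that do not affect $b^Hq$.

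Choose any gains $\gamma>0$ and $\kappa_{ij}=\kappa_{ji}>0$. With $w_i:=f_i/b_i$, define
\begin{equation}\label{acc}
a_i:=-\gamma v_i-\frac1{\bar b_i}\sum_{j\in\mathcal N_i}\kappa_{ij}(w_i-w_j).
\end{equation}
The control law of agent $i$ is
\begin{equation}\label{law}
U_i=m_ia_i+D_iv_i .
\end{equation}

To implement it, agent $i$ sends to neighbor $j$ the number
\[
h_{ij}:=\bar s_{ij}w_i=\frac1{b_i}\sum_{l\in\mathcal N_i}c_{il}e^{\iota\theta_{jil}},
\]
which depends only on design constants and on the angles at $i$. Since $s_{ji}=-s_{ij}$, we have
\[
w_i-w_j=(h_{ij}+h_{ji})\,s_{ij}.
\]
Complex multiplication commutes with rotations, so agent $i$ can evaluate \eqref{acc} in its own frame. Messages are referred to the line of sight in a similar way in \cite{zhaowu}.

\begin{remark}\label{rem:only}
If $D_i=\gamma m_iI_2$ for all $i$, as can be arranged for identical agents with positive isotropic friction, then \eqref{law} becomes
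\[
U_i=-\frac{m_i}{\bar b_i}\sum_{j\in\mathcal N_i}\kappa_{ij}(h_{ij}+h_{ji})s_{ij}.
\]
No velocity is needed, and the local frames may rotate in an unknown way. Since $|f_i|\le\sum_jc_{ij}$, any prescribed positive bound on this force is met by taking the $\kappa_{ij}$ small.
\end{remark}

\subsection{Port-Hamiltonian form of the closed loop}

Let $L$ be the Laplacian of $\mathcal G$ with weights $\kappa_{ij}$, and put
\[
\Lambda:=\operatorname{diag}(1/b_i),\qquad S:=\Lambda^HL\Lambda,\qquad
\mathcal X:=\{Su:u\in\C^N,\ \one^Hu=0\}.
\]
The matrix $S$ is Hermitian and positive semidefinite, with kernel $\C b$. The closed loop \eqref{model}, \eqref{law} is
\begin{equation}\label{closed}
\dot q=v,\qquad \dot v=-\gamma v-Sf .
\end{equation}

\begin{lemma}\label{lem:split}
We have $\C^N=\mathcal T\oplus\mathcal X$. If $\Pi$ is the projection onto $\mathcal T$ along $\mathcal X$ and $\Pi x=\tau\one+\zeta q^*$, then $\zeta=b^Hx/\ell$.
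\end{lemma}

\begin{proof}
The hyperplane $\one^Hu=0$ contains $\ker S$, so $\mathcal X$ has complex dimension $N-2$, while $\mathcal T$ has dimension $2$. Suppose that $Su=\tau\one+\zeta q^*$ with $\one^Hu=0$. Multiplying by $b^H$ and using \eqref{ident} gives $\zeta=0$. Then $u^HSu=\tau u^H\one=0$, so $Su=0$. This proves the direct sum. The formula for $\zeta$ follows from $b^HS=0$ and \eqref{ident}.
\end{proof}

By \eqref{ident}, $Sf\in\mathcal X$. Hence $\Pi(q+v/\gamma)$ is conserved along \eqref{closed}, and it will turn out to be the limit.

We next define the energy relative to a point $q^\infty=\tau\one+\zeta q^*\in\mathcal F$. Its edge quantities carry the superscript $\infty$; thus $s^\infty=\omega s^*$ with $\omega:=\zeta/|\zeta|$. For use in Section 5 we include a spring of stiffness $\mu\ge0$ on edge $1$. In Theorems~\ref{thm:main} and \ref{thm:adaptive}, $\mu=0$. With $B_1$ the first column of $B$, define $x:=q-q^\infty$ and
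\begin{align*}
V&:=\sum_kc_k\big(r_k-\ip{s_k^\infty}{z_k}\big)+\frac\mu2|z_1-z_1^\infty|^2\ \ge0,\\
g&:=BC(s-s^\infty)+\mu B_1(z_1-z_1^\infty)=f-\omega b+\mu B_1(z_1-z_1^\infty),\\
Q(u)&:=\sum_kc_k\Big(\im\big(\bar s_k^\infty(B^Tu)_k\big)\Big)^2+\mu|(B^Tu)_1|^2,\qquad u\in\C^N .
\end{align*}
Note that $Q$ is a positive semidefinite real quadratic form.

\begin{lemma}\label{lem:ineq}
Let $\beta:=\frac14\big(\mu+\sum_kc_k/r_k^\infty\big)^{-1}$. Every admissible $(q,s)$ satisfies
\begin{gather}
\ip gx\ge V+\beta\|g\|^2,\label{coco}\\
V\le\|x\|^2/(4\beta),\qquad Q(x)\le2\max\{1,r_1,\dots,r_E\}\,V.\label{growth}
\end{gather}
If $q(t)$ is absolutely continuous and $(q(t),s(t))$ is admissible, then $\dot V=\ip g{\dot q}$ almost everywhere.
\end{lemma}

\begin{proof}
Admissibility gives $\ip{s_k}{z_k}=r_k$ and $2(1-\ip{s_k}{s_k^\infty})\ge|s_k-s_k^\infty|^2$. Consequently,
\begin{align*}
\ip{s_k-s_k^\infty}{z_k-z_k^\infty}
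&=r_k-\ip{s_k^\infty}{z_k}+r_k^\infty\big(1-\ip{s_k}{s_k^\infty}\big)\\
&\ge r_k-\ip{s_k^\infty}{z_k}+\tfrac12r_k^\infty|s_k-s_k^\infty|^2 .
\end{align*}
Summing over the edges gives $\ip gx\ge V+A/2$, where
\[
A:=\sum_kc_kr_k^\infty|s_k-s_k^\infty|^2+\mu|z_1-z_1^\infty|^2 .
\]
The columns of $B$ have norm $\sqrt2$, so the Cauchy--Schwarz inequality yields
\[
\|g\|^2\le2\Big(\sum_kc_k|s_k-s_k^\infty|+\mu|z_1-z_1^\infty|\Big)^2\le\frac A{2\beta}.
\]
This proves \eqref{coco}, which in turn gives $V\le\|g\|\|x\|-\beta\|g\|^2\le\|x\|^2/(4\beta)$. Since $\bar s_k^\infty z_k^\infty$ is real,
\[
\Big(\im\big(\bar s_k^\infty(B^Tx)_k\big)\Big)^2=r_k^2-\ip{s_k^\infty}{z_k}^2\le2r_k\big(r_k-\ip{s_k^\infty}{z_k}\big),
\]
and the bound on $Q(x)$ follows.

Finally, at almost every time both $z_k$ and $r_k$ are differentiable. If $z_k\ne0$ at such a time, then $\dot r_k=\ip{s_k}{\dot z_k}$. If $z_k=0$, then $r_k$ has a minimum there. Hence $\dot r_k=0$, which forces $\dot z_k=0$, and the same identity holds.
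\end{proof}

For $\mu=0$ we have $Sf=Sg$. In the variables $x$ and $y:=v+\gamma x$, system \eqref{closed} is therefore the case $P=S$, $\sigma=0$ of
\begin{equation}\label{core}
\dot x=y-\gamma x+\sigma,\qquad \dot y=-Pg .
\end{equation}
Let $P$ be Hermitian and positive semidefinite, and let $y$ lie in its range. With
\[
H:=\tfrac12y^HP^+y+V,
\]
system \eqref{core} takes, away from collisions, the pH form
\[
\begin{pmatrix}\dot x\\ \dot y\end{pmatrix}
=\begin{pmatrix}0&P\\-P&0\end{pmatrix}
\begin{pmatrix}\partial H/\partial x\\ \partial H/\partial y\end{pmatrix}
-\begin{pmatrix}\gamma x\\0\end{pmatrix}+\begin{pmatrix}\sigma\\0\end{pmatrix},
\qquad g=\frac{\partial H}{\partial x}.
\]
The term $\gamma x$ is dissipative. Indeed, by Lemma~\ref{lem:ineq}, along every solution and for almost all $t$,
\begin{equation}\label{passive}
\dot H=-\ip yg+\ip g{y-\gamma x+\sigma}\le-\gamma V-\gamma\beta\|g\|^2+\ip g\sigma .
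\end{equation}
Thus \eqref{core} is strictly output passive from $\sigma$ to $g$.

\subsection{Stability Analysis}

Two lemmas prepare the main theorem. The first turns \eqref{passive} into convergence.

\begin{lemma}\label{lem:core}
Let Assumption~\ref{ass} hold and let $P\ne0$ be Hermitian and positive semidefinite. Let $\mathcal Y$ be a subspace of the range of $P$ such that
\begin{equation}\label{trans}
u\in\mathcal Y\cap\mathcal T\ \text{ and }\ \mu(B^Tu)_1=0\quad\Longrightarrow\quad u=0 .
\end{equation}
Let $(x,y)$ solve \eqref{core} on $[0,T)$, $T\le\infty$, with $y(t)\in\mathcal Y$ and $\sigma\in L^2(0,T)$. Then $x$ and $y$ are bounded, and they tend to zero if $T=\infty$. If $\sigma=0$, then
\[
\|x(t)\|+\|y(t)\|\le Ke^{-\alpha t}\big(\|x(0)\|+\|y(0)\|\big),
\]
where $K,\alpha>0$ can be chosen uniformly for $q^\infty$ in a compact subset of $\mathcal F$ and $(x(0),y(0))$ in a bounded set.
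\end{lemma}

\begin{proof}
Put $\nu:=y-\gamma x$, so that $\dot\nu=-\gamma\nu-Pg-\gamma\sigma$. Young's inequality and \eqref{passive} give
\begin{align*}
\dot H&\le-\gamma V-\frac{\gamma\beta}2\|g\|^2+\frac{\|\sigma\|^2}{2\gamma\beta},\\
\frac{d}{dt}\frac{\|\nu\|^2}2&\le-\frac\gamma2\|\nu\|^2+\frac{\|P\|^2}\gamma\|g\|^2+\gamma\|\sigma\|^2 .
\end{align*}
Let $\delta:=\gamma^2\beta/(2\|P\|^2)$ and $W:=H+\frac\delta2\|\nu\|^2$. With $K_1:=1/(2\gamma\beta)+\delta\gamma$, we obtain
\begin{equation}\label{dW}
\dot W\le-\gamma\Big(V+\frac\delta2\|\nu\|^2\Big)+K_1\|\sigma\|^2 .
\end{equation}
The form $y^HP^+y$ is positive definite on $\mathcal Y$. Also, $x=(y-\nu)/\gamma$ and $0\le V\le\|x\|^2/(4\beta)$. Hence there is $K_2>0$ such that
\begin{equation}\label{equiv}
K_2^{-1}(\|x\|^2+\|y\|^2)\le W\le K_2(\|x\|^2+\|y\|^2).
\end{equation}
By \eqref{dW}, $W(t)\le W(0)+K_1\|\sigma\|_{L^2}^2$. Thus $x$ and $y$ are bounded, and all $r_k(t)$ are bounded by some $R\ge1$.

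If $u\in\mathcal Y$ and $Q(u)=0$, then $\bar\omega u$ satisfies the premise of \eqref{rigid}, so $u\in\mathcal T$. Moreover $\mu(B^Tu)_1=0$, so $u=0$ by \eqref{trans}. Hence there is $\lambda>0$ with $Q(u)\ge\lambda u^HP^+u$ on $\mathcal Y$. Using \eqref{growth},
\[
\lambda\,y^HP^+y\le Q(\nu+\gamma x)\le2Q(\nu)+2\gamma^2Q(x)\le2Q(\nu)+4\gamma^2RV .
\]
It follows that $W\le K_3(V+\frac\delta2\|\nu\|^2)$ for some $K_3>0$, and \eqref{dW} becomes
\[
\dot W\le-(\gamma/K_3)W+K_1\|\sigma\|^2 .
\]
Since $\|\sigma\|^2$ is integrable, $W\to0$ if $T=\infty$. If $\sigma=0$, then $W(t)\le e^{-\gamma t/K_3}W(0)$. The assertions now follow from \eqref{equiv}. For uniformity, note that $\beta$ and $Q$ depend continuously on $q^\infty$, and that for $\sigma=0$ the number $R$ depends only on $K_2$ and on bounds for $q^\infty$ and $W(0)$.
\end{proof}

The second lemma concerns collisions. The bearings are singular there, but they do not contribute to the divergence of a second-order system.

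\begin{lemma}\label{lem:coll}
Consider $\dot q=v$, $\dot\chi=F(q,\chi,s)$, where the real vector $\chi$ includes the components of $v$ and $F$ is smooth in all real coordinates. The initial states from which some solution has a collision form a set of Lebesgue measure zero.
\end{lemma}

\begin{proof}
The set $\Omega$ of collision-free states is open and has full measure. Take a solution that starts in $\Omega$ and has a first collision at time $t_c$. On $[0,t_c)$ it follows the smooth flow on $\Omega$. For some integer $R$ we have $t_c\le R$, and the state lies in the closed ball $\mathcal B$ of radius $R$ on $[0,t_c]$. It suffices to show that, for each fixed $R$, the set $Z_R$ of such initial states is null.

Since $s$ depends only on $q$, and $\dot q$ does not depend on $q$, the divergence of the vector field on $\Omega$ is $\operatorname{tr}(\partial F/\partial\chi)$. As $|s_k|=1$, its absolute value on $\Omega\cap\mathcal B$ is bounded by a constant $K$.

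Fix $\varepsilon\in(0,1)$ and let $n$ be the integer with $n\varepsilon<t_c\le(n+1)\varepsilon$. All speeds are at most $R$, so at time $n\varepsilon$ the state belongs to
\[
\mathcal A_\varepsilon:=\Big\{(q,\chi)\in\mathcal B:\min_{i\ne j}|q_i-q_j|\le2R\varepsilon\Big\}.
\]
Because $q_i-q_j$ is a planar vector, this set has measure at most $K'\varepsilon^2$, with $K'$ independent of $\varepsilon$. By Liouville's formula, the initial states whose trajectories stay in $\Omega\cap\mathcal B$ on $[0,n\varepsilon]$ and end in $\mathcal A_\varepsilon$ have measure at most $e^{KR}K'\varepsilon^2$. There are at most $R/\varepsilon+1$ values of $n$. Hence the outer measure of $Z_R$ is at most $(R+1)e^{KR}K'\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and apply \eqref{acc}, \eqref{law} to the agents \eqref{model}, with weights $c_k>0$ such that all $b_i\ne0$ and with any gains $\gamma,\kappa_{ij}>0$. For a given initial state, set
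\begin{equation}\label{limit}
q^\infty:=\Pi\Big(q(0)+\frac{v(0)}\gamma\Big),\qquad
\zeta:=\frac1\ell\,b^H\Big(q(0)+\frac{v(0)}\gamma\Big).
\end{equation}
\begin{itemize}
\item[(i)] If $\zeta\ne0$, then $q^\infty$ is a translate of $\zeta q^*$ and so belongs to $\mathcal F$. Every solution exists for all $t\ge0$ and satisfies
\begin{equation}\label{rate}
\|q(t)-q^\infty\|+\|v(t)\|\le Ke^{-\alpha t}\big(\|q(0)-q^\infty\|+\|v(0)\|\big).
\end{equation}
The constants $K,\alpha>0$ are uniform on compact sets of initial states on which $\zeta\ne0$.
\item[(ii)] Every point of $\mathcal F\times\{0\}$ is a Lyapunov stable equilibrium. It has a neighborhood from which all solutions are collision-free and satisfy \eqref{rate}.
\item[(iii)] For almost every $(q(0),v(0))\in\C^{2N}$, the solution is unique, is collision-free for all $t\ge0$, and converges exponentially to a point of $\mathcal F\times\{0\}$.
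\end{itemize}
\end{theorem}

\begin{proof}
(i) The description of $q^\infty$ is Lemma~\ref{lem:split}. Take $\mu=0$ and $y=v+\gamma(q-q^\infty)$. Then $(x,y)$ solves \eqref{core} with $P=S$ and $\sigma=0$. Moreover,
\[
y(0)=\gamma(I-\Pi)\big(q(0)+v(0)/\gamma\big)\in\mathcal X,\qquad \dot y=-Sf\in\mathcal X,
\]
so $y(t)\in\mathcal X$. By Lemma~\ref{lem:split}, condition \eqref{trans} holds for $\mathcal Y=\mathcal X$. Lemma~\ref{lem:core} shows that the solution is bounded, hence defined for all $t\ge0$. Since $v=y-\gamma x$, it also gives \eqref{rate}. The constants are uniform because $q^\infty$, $x(0)$, and $y(0)$ are linear in the initial state.

(ii) Let $q^\circ\in\mathcal F$. At $q^\circ$ we have $f\in\C b$, so $(q^\circ,0)$ is an equilibrium. On a small compact neighborhood of it, $\zeta\ne0$ and \eqref{rate} holds with fixed constants. As the initial state tends to $(q^\circ,0)$, the point $q^\infty$ tends to $\Pi q^\circ=q^\circ$. Hence $\sup_{t\ge0}(\|q(t)-q^\circ\|+\|v(t)\|)\to0$ by \eqref{rate}. This proves stability. It also excludes collisions from a neighborhood, since the entries of $q^\circ$ are distinct.

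(iii) The condition $\zeta=0$ defines a linear subspace of real codimension two. Remove this subspace and the null set of Lemma~\ref{lem:coll}, and apply (i).
\end{proof}

By Lemma~\ref{lem:laman}, Theorem~\ref{thm:main} applies to every triangulated Laman target with distinct points and noncollinear triangles, however close its angles are to $0$ or $\pi$. Its rigidity assumption and its exceptional set are both unavoidable, by two arguments of a standard kind.

\begin{proposition}\label{prop:sharp}
\textup{(i)} Suppose that Assumption~\ref{ass} fails. Under any memoryless law $U=U(s,v)$ for which $(q^*,0)$ is an equilibrium, there are equilibria arbitrarily close to $(q^*,0)$ whose configurations are not in $\mathcal T$.

\textup{(ii)} There is no locally Lipschitz feedback $U=U(q,v)$ on the collision-free states under which every solution remains collision-free and converges to a Lyapunov stable equilibrium in $\mathcal F\times\{0\}$.
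\end{proposition}

\begin{proof}
(i) Let $x\notin\mathcal T$ satisfy the premise of \eqref{rigid}. For small real $\varepsilon\ne0$, the configuration $q^*+\varepsilon x\notin\mathcal T$ has the bearings $s^*$. At rest it is therefore an equilibrium.

(ii) Suppose that such a feedback exists, and choose a node $i$ with two neighbors $j\ne l$. Let all agents start at rest at $q^*$, except that $q_j=q_i^*+\varepsilon e^{\iota\varphi}$ with $\varepsilon$ small and $\varphi\in[0,2\pi]$. The loop $\varphi\mapsto e^{\iota\theta_{jil}}$ has winding number $\pm1$ at time zero, and hence at all times by continuity of the flow. By convergence, stability, and continuous dependence, each $\varphi$ has a neighborhood on which $\theta_{jil}$ stays within $\pi/2$ of $\theta^*_{jil}$ after some common time. By compactness, this holds for the whole loop at some time. The winding number is then zero, a contradiction.
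\end{proof}

\section{Extension to unknown masses and frictions}

The port $\sigma$ in \eqref{core} allows us to dispense with $m_i$ and $D_i$. Agent $i$ keeps a reference velocity $\nu_i\in\C$ and estimates $\hat m_i\in\R$ and $\hat D_i\in\R^{2\times2}$, in a local frame that is arbitrary but does not rotate. With $a_i$ from \eqref{acc}, $\sigma_i:=v_i-\nu_i$, and any $d_i>0$, we use the adaptation scheme of \cite{slotine} in the form
\begin{equation}\label{adapt}
U_i=\hat m_ia_i+\hat D_iv_i-d_i\sigma_i,\qquad
\dot\nu_i=a_i,\qquad
\dot{\hat m}_i=-\ip{a_i}{\sigma_i},\qquad
\dot{\hat D}_i=-\sigma_iv_i^T .
\end{equation}
In the last equation, $\sigma_i$ and $v_i$ are read as vectors in $\R^2$. The measurements and messages are those of Section 3.

\begin{lemma}\label{lem:adapt}
Along any solution of \eqref{model}, \eqref{adapt}, and whatever the signals $a_i$, the variables $\sigma_i$, $\hat m_i$, and $\hat D_i$ are bounded and $\sigma_i$ is square integrable. If the solution exists for all $t\ge0$ and $a_i$, $v_i$ are bounded, then $\sigma_i\to0$.
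\end{lemma}

\begin{proof}
We have $m_i\dot\sigma_i=(\hat m_i-m_i)a_i+(\hat D_i-D_i)v_i-d_i\sigma_i$. With the Frobenius norm $\|\cdot\|_F$, this gives
\[
\frac d{dt}\,\frac12\Big(m_i|\sigma_i|^2+(\hat m_i-m_i)^2+\|\hat D_i-D_i\|_F^2\Big)=-d_i|\sigma_i|^2,
\]
which proves the first claim. Under the further hypotheses $\dot\sigma_i$ is bounded, and a square integrable Lipschitz function on $[0,\infty)$ tends to zero.
\end{proof}

\begin{theorem}\label{thm:adaptive}
Let Assumption~\ref{ass} hold, choose weights and gains as in Theorem~\ref{thm:main}, and apply \eqref{acc}, \eqref{adapt} to agents \eqref{model} with any unknown $m_i>0$ and $D_i$. If $b^H(q(0)+\nu(0)/\gamma)\ne0$, then every solution is bounded, exists for all $t\ge0$, and satisfies
\[
q(t)\to q^\infty:=\Pi\big(q(0)+\nu(0)/\gamma\big)\in\mathcal F,\qquad v(t)\to0 .
\]
For almost every initial state $(q,v,\nu,\hat m,\hat D)$, this convergence holds and no collision occurs.
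\end{theorem}

\begin{proof}
Lemma~\ref{lem:split} gives $q^\infty\in\mathcal F$. Take $\mu=0$, $x=q-q^\infty$, and $y=\nu+\gamma x$. Then
\[
\dot x=\nu+\sigma=y-\gamma x+\sigma,\qquad \dot y=a+\gamma v=-Sf=-Sg,
\]
and $y(t)\in\mathcal X$ as in the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:adapt}, $\sigma$ is square integrable on the interval of existence, so Lemma~\ref{lem:core} applies with $P=S$ and $\mathcal Y=\mathcal X$. The two lemmas together bound the whole state. Hence the solution exists for all $t\ge0$, and $x$, $y$, and $\nu$ tend to zero. Since $v$ and $a$ are bounded, $\sigma\to0$, and so $v=\nu+\sigma\to0$. The last assertion follows from Lemma~\ref{lem:coll}, because the excluded initial states form a proper linear subspace.
\end{proof}

With $\nu(0)=0$, the limit is $\Pi q(0)$, independently of the masses, the frictions, and the initial velocities.

\section{Formation maneuvers}

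We use the same additional information as \cite[Section 5]{li}. All agents know a constant velocity $v^*\in\C$. The two ends of edge $1$, numbered so that $z_1=q_1-q_2$, measure $z_1$ and know a desired value $z^d\ne0$. Each agent has these vectors in its own frame. The desired scale and orientation are described by $\zeta^d:=z^d/z_1^*$ and $\omega^d:=\zeta^d/|\zeta^d|$.

Choose $\mu>0$ and $\kappa^0_1>0$, and let $\kappa^0_i=0$ for $i\ne1$. Put $w':=\Lambda\big(f+\mu B_1(z_1-z^d)\big)$, which differs from $w$ only at agents $1$ and $2$, and replace \eqref{acc} by
\begin{equation}\label{accm}
a_i:=-\gamma(v_i-v^*)-\frac1{\bar b_i}\Big(\sum_{j\in\mathcal N_i}\kappa_{ij}(w'_i-w'_j)+\kappa_i^0(w_i'-\omega^d)\Big).
\end{equation}
The messages are now $\bar s_{ij}w_i'$.

\begin{theorem}\label{thm:man}
Let Assumption~\ref{ass} hold, choose the other weights and gains as in Theorem~\ref{thm:main}, and use \eqref{accm} in either \eqref{law} or \eqref{adapt}. For every initial state there is $\tau\in\C$ such that every solution exists for all $t\ge0$ and satisfies
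\[
q(t)-(\tau+tv^*)\one\to\zeta^dq^*,\qquad v(t)\to v^*\one .
\]
Under \eqref{law} the convergence is exponential. In both cases, no collision occurs for almost every initial state of the closed loop.
\end{theorem}

\begin{proof}
The matrix $P:=\Lambda^H(L+\operatorname{diag}(\kappa_i^0))\Lambda$ is positive definite because $\mathcal G$ is connected. The space $\mathcal Y:=\{Pu:\one^Hu=0\}$ has dimension $N-1$. If $Pu\in\C\one$ and $\one^Hu=0$, then $u^HPu=0$ and so $u=0$. Hence $\C^N=\C\one\oplus\mathcal Y$. An element $u$ of $\mathcal T$ with $(B^Tu)_1=0$ lies in $\C\one$, so \eqref{trans} holds.

Under \eqref{law}, put $\nu:=v$ and $\sigma:=0$. Then $\dot\nu=a$ and $v=\nu+\sigma$ for both laws. Define
\[
q^\infty:=\tau\one+\zeta^dq^*,\qquad x:=q-tv^*\one-q^\infty,\qquad y:=\nu-v^*\one+\gamma x,
\]
where $\tau$ is the unique number for which $y(0)\in\mathcal Y$. Subtracting $tv^*\one$ changes no edge quantity. Since $z_1^\infty=z^d$ and $\omega=\omega^d$, we have $\Lambda g=w'-\omega^d\one$. Thus \eqref{accm} reads $a=-\gamma(v-v^*\one)-Pg$, and $(x,y)$ solves \eqref{core}. As $\one^Hg=0$, the vector $y$ stays in $\mathcal Y$.

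Under \eqref{law}, Lemma~\ref{lem:core} gives existence for all $t\ge0$ and exponential convergence. Under \eqref{adapt}, Lemmas~\ref{lem:adapt} and \ref{lem:core} show that $x$, $y$, $\sigma$, and the estimates are bounded. The solution therefore exists for all $t\ge0$, the signals $v$ and $a$ are bounded, and $x,y,\sigma\to0$. Finally, Lemma~\ref{lem:coll} applies to both closed loops.
\end{proof}

\section{Example}

We report no simulations, but the limit in Theorem~\ref{thm:main} can be found by hand. Take the square $q^*=(1,\iota,-1,-\iota)$, with weight $1/\sqrt2$ on its four sides and weight $1$ on the diagonal $\{1,3\}$. This is a triangulated Laman framework with $b=(2,\iota,-2,-\iota)$ and $\ell=6$. For agents starting at rest, \eqref{limit} gives
\[
\zeta=\tfrac16\Big(2\big(q_1(0)-q_3(0)\big)-\iota\big(q_2(0)-q_4(0)\big)\Big).
\]
The collinear start $q(0)=(0,1,2,3)$, in which every angle is $0$ or $\pi$, gives $\zeta=(-2+\iota)/3$. The mirror image $q(0)=(1,-\iota,-1,\iota)$ gives $\zeta=1/3$. In both cases, and for all positive gains, the agents converge exponentially to a translate of $\zeta q^*$. These particular states may belong to the null set of Lemma~\ref{lem:coll}, but almost every nearby state converges without collision.

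By Lemma~\ref{lem:laman}, the three theorems also apply to almost every placement of the Laman graph $K_{3,3}$, which contains no triangle.

\section{Conclusions and future research}

Bearings, the agents' own velocities, and messages between neighbors suffice to stabilize every infinitesimally angle rigid planar formation of double integrators almost globally. With known masses and frictions, the law is memoryless and the convergence is exponential. With unknown ones, an adaptive law gives asymptotic convergence. Both results come from one conservation law and one passivity inequality.

The collision statements concern point agents and give no prescribed clearance, and without the maneuver law the final size is small when $|\zeta|$ is small. Guaranteed clearance, directed sensing, laws without communication, and formations in three dimensions are left for future work.

\end{document}
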